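# A Sharp Threshold for Acquiring Random Constraint Networks with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the worst case, constraint networks cannot be learned with polynomially many membership queries, even when one solution is known. This paper determines when random networks can be. The target is a sparse random network with a planted solution, in which two constraints share at most one variable. The learner receives that solution. The language belongs to a class that includes graph colouring with at least three colours and, for $k\ge3$, $k$-SAT, not-all-equal $k$-SAT and hypergraph colouring. We prove a sharp threshold at an explicit density, the one at which variables freeze. Below it, a randomized polynomial-time learner identifies the target and certifies convergence with high probability. For arity at least three it asks $n^{1+o(1)}$ queries on $n$ variables, and $\Omega(n\log n)$ are necessary. Above it, every learner needs $2^{\Omega(n)}$ queries to converge, whatever its computing power. In an explicit range above the threshold, nonempty when the arity or the domain is large, even approximating the solution set takes exponentially many queries.

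## 1 Introduction

A constraint solver is useful only after the problem has been written as a constraint network, and many users cannot write one. Constraint acquisition lets a learner build the network by questioning the user. The least demanding question is the *membership query*: the learner shows a complete assignment, and the user says whether it is a solution. A simulator or a checking program can answer such queries as well.

Bessiere, Koriche, Lazaar and O'Sullivan [6] formalized this task and designed the Conacq system for it. They proved that exponentially many membership queries may be needed, even if the user supplies a solution [6, Theorem 4]. Their hard networks are specially constructed, and in their experiments Conacq converged quickly on small random networks. Much later work has turned to richer queries [4, 5]. This leaves a basic question. When are one solution and a yes/no checker enough to recover a typical network?

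We answer this question for random networks with a planted solution, in which two constraints share at most one variable. The language has arity $k$ and $d$ values, and is *admissible* in the sense of Definition 1. The answer depends on one parameter, the expected number $\lambda$ of constraints that become violated when one variable of the given solution is set to another value. The critical value is

$$\lambda^*=\min_{x>0}\frac{x}{(1-e^{-x})^{(d-1)(k-1)}} .$$

If $\lambda<\lambda^*$, then with high probability the network can be acquired in polynomial time, with a proof of convergence. For $k\ge3$ the number of queries is almost linear. If $\lambda>\lambda^*$, convergence takes exponentially many queries. No complexity assumption is used.

The number $\lambda^*$ is known as the freezing threshold [11, 12, 13], but freezing alone gives neither bound. Below the threshold, freezing results show that variables can be changed by someone who knows the network. A learner has to find these changes without knowing it, and has to do so for every group of $k$ variables, including the worst. Above the threshold, freezing obstructs local search, whereas a learner may ask about any assignment.

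Section 2 gives the background and the random model. Section 3 states the results. Section 4 presents and analyses the learner. Section 5 proves the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 Background

### 2.1 Networks, Version Spaces and Queries

Let $X$ be a set of $n$ variables over $D=\{1,\dots,d\}$. A *language* $\Gamma$ is a finite nonempty set of $k$-ary relations over $D$, each forbidding at least one tuple. The *bias* $\mathbf B$ contains every constraint that applies a relation of $\Gamma$ to a sequence of $k$ distinct variables, its *scope*. A *network* is a set $C\subseteq\mathbf B$, and $sol(C)$ is its set of solutions.

A membership query asks whether $x\in D^X$ is a solution of the unknown target. The *version space* consists of the sets $sol(C')$, for $C'\subseteq\mathbf B$, that agree with all examples classified so far. As in [6], it has *converged* when it has exactly one member.

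The *factor graph* of a network joins each constraint to the variables of its scope. Two variables are *neighbours*, at distance one, if they share a constraint. The *ball* of radius $L$ around $v$ consists of the constraints containing a variable at distance less than $L$ from $v$, together with their variables and $v$.

### 2.2 Admissible Languages

Put $r=(d-1)(k-1)$.

**Definition 1 (Admissible Language).** $\Gamma$ is *admissible* if $r\ge2$ and:

- **(A1)** two forbidden tuples of the same relation differ in at least $\min(k,3)$ positions;
- **(A2)** all values occur equally often in the list of the forbidden tuples of all its relations;
- **(A3)** every map $D\to D$ that preserves all its relations is a bijection.

The maps in (A3) form a group, the *automorphisms* of $\Gamma$.

**Example 1.** The language $\{\neq\}$ is admissible for $d\ge3$. For $k\ge3$, so are the language of all Boolean $k$-clauses, the language of all not-all-equal $k$-clauses, and the single relation *notAllEqual* for any $d\ge2$. The language of all $k$-ary nogoods is admissible whenever $r\ge2$. ♢

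We fix an admissible language throughout. Constants may depend on it and on the density. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### 2.3 Random Targets

Fix an assignment $\sigma$ that uses every value $n/d+O(n^{2/3})$ times, as a uniformly random assignment does w.h.p.

**Definition 2 (Random Target).** For $\alpha>0$, the *Poisson network* is obtained as follows. For every $R\in\Gamma$ and every sequence in $X^k$ on which $\sigma$ satisfies $R$, take an independent Poisson number of copies of this constraint, with mean $\alpha n^{1-k}$. The *random target* $C$ is the Poisson network conditioned on being *linear*: no scope repeats a variable, and no two constraints share two variables.

Thus the target is a random subset of the constraints that $\sigma$ does not rule out. For $k=2$, linearity means that each pair of variables carries at most one constraint.

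The individual violations of linearity are increasing events. Their probabilities are $o(1)$ and have bounded sum. By Harris' inequality, linearity has probability bounded away from zero. *Any property that holds w.h.p. for the Poisson network therefore holds w.h.p. for the target.*

**Definition 3 (Slot/Blocking).** A *slot* of $v$ is a pair $(v,b)$ with $b\ne\sigma_v$. A constraint *blocks* $(v,b)$ if its $\sigma$-tuple becomes forbidden when $b$ is written at a position occupied by $v$.

We use two consequences of (A1) repeatedly.

- **(F1)** A tuple at Hamming distance one from a forbidden tuple is allowed. Hence a constraint blocks at most one slot per position.
- **(F2)** If $k\ge3$, a tuple at distance two from a forbidden tuple is also allowed. Hence a constraint blocks at most one slot altogether.

Let $F$ be the total number of forbidden tuples in $\Gamma$. By (A2), each value occurs $kF/d$ times in them. By (F1), each occurrence of $b$ gives about $(n/d)^{k-1}$ candidate constraints that block $(v,b)$. The expected number of constraints blocking a slot thus tends to

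$$\lambda=\alpha kF/d^k .$$

## 3 The Threshold

### 3.1 Main Results

Let $\varphi(y)=1-\exp(-\lambda y^r)$. The substitution $y=1-e^{-x}$ shows that if $\lambda<\lambda^*$, then $\varphi(y)<y$ on $(0,1]$. If $\lambda>\lambda^*$, then $\varphi(\beta)>\beta$ for some $\beta\in(0,1)$, and we put

$$\rho=\sup\{\beta^{d-1}:\ \beta\in(0,1),\ \varphi(\beta)>\beta\}.$$

In both theorems, $\Gamma$ is admissible, $C$ is the random target of Definition 2, and the learner is given $\sigma$.

**Theorem 1 (Below the Threshold).** *Let $\lambda<\lambda^\ast$. There is a randomized learner that w.h.p. stops in polynomial time. Whenever it stops, its version space has converged and it returns a network equivalent to $C$. If $k\ge3$, it asks $n^{1+o(1)}$ membership queries w.h.p. Any learner limited to $o(n\log n)$ queries fails w.h.p. to return a network equivalent to $C$.*

**Theorem 2 (Above the Threshold).** *Let $\lambda>\lambda^\ast$. There is $\kappa>0$ such that the following hold w.h.p. for any learner, randomized or not, that asks at most $e^{\kappa n}$ membership queries.*

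1. *Its version space has not converged.*
2. *If $\lambda<k\rho\ln d$, then the set $H\subseteq D^X$ that it outputs, in any representation, satisfies $|H\cap sol(C)|\le e^{-\kappa n}\,|H\cup sol(C)|$.*

For $k=2$, the parameters of the learner and the degree of its polynomial depend on $\lambda$.

**Example 2.** For $d$-colouring, the threshold is at average degree $(d-1)\lambda^*$, about $4.91$ when $d=3$. For $k$-SAT it is at $(2^k-1)\lambda^*/k$ clauses per variable, about $5.73$ when $k=3$.

As $r\to\infty$ we have $\lambda^*\sim\ln r$, and $\rho\to1$ uniformly in $\lambda>\lambda^*$. The range in Theorem 2(2) is then nonempty and reaches $(1-o(1))k\ln d$. The value $k\ln d$ is the first-moment bound on the satisfiability of unplanted networks. ♢

### 3.2 Sparsity

**Lemma 1.** *The Poisson network has the following properties w.h.p.*

1. *Given $L=o(\log n)$, no connected subgraph of the factor graph with at most $L$ variables has two cycles, and all balls of radius $L$ have at most $n^{0.1}$ nodes.*
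2. *Given $\gamma\in(0,1)$, there are a constant $\delta>0$ and a set $Z_0$ of $o(n)$ variables, including all those repeated in a scope, with the following property. If $W\cap Z_0=\varnothing$ and $|W|\le\delta n$, then at most $2\gamma|W|$ variables of $W$ suffice to meet every cycle whose variables lie in $W$.*

*Proof.* For $|W|=s$, let $\xi(W)=\sum_c\max(j_c-1,0)$, where $j_c$ is the number of positions of $c$ occupied by $W$. The numbers of constraints with $j_c=j$ are independent Poisson variables with means $O(s^j/n^{j-1})$. Hence $\mathbb E\,(n/s)^{\xi(W)}=e^{O(s)}$. By Markov's inequality and a union bound, there is a constant $A$ such that

$$\Pr[\exists W:\ |W|=s,\ \xi(W)\ge s+u]\le A^s(s/n)^u .$$

If $W$ and the constraints meeting it form a connected graph, that graph has $\xi(W)-s+1$ independent cycles.

Taking $u=1$ and summing over $s\le L$ proves the first claim of (1). By Chernoff's bound, each generation of each breadth-first search has size $O(\log n+\text{the previous size})$. This proves the second claim.

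Taking $u=\gamma s$ and $\delta$ small gives $\xi(W)\le(1+\gamma)|W|$ whenever $|W|\le\delta n$. Let $Z_0$ consist of the variables on cycles with at most $1/\gamma$ variables. Its expected size is $O(1)$. A component of $W$ that has $s$ variables and a cycle has $s>1/\gamma$, so it has at most $\gamma s+1\le2\gamma s$ independent cycles. Deleting a variable on a cycle reduces this number. □

## 4 Acquisition Below the Threshold

In this section $\lambda<\lambda^*$.

### 4.1 The Algorithm

A *pattern* is an assignment of values to a set $e$ of $k$ variables. It is *forbidden* if $C$ has a constraint on $e$ that rejects it, and *allowed* otherwise. Given a set $P$ of solutions, a pattern is *seen* if some member of $P$ contains it. A *witness* for an unseen pattern is an assignment that contains it and contains no other unseen pattern.

**Lemma 2.** *If every unseen pattern has a witness classified as negative, then the version space has converged, and the constraints of $\mathbf B$ satisfied by all of $P$ form a network equivalent to $C$.*

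*Proof.* Consider a network that accepts $P$ and rejects the witnesses. None of its constraints rejects a seen pattern. To reject a witness, it must therefore have a constraint rejecting the corresponding unseen pattern. Its solutions are thus exactly the assignments all of whose patterns are seen. This applies to $C$. It also applies to the network in the statement, which contains $C$. □

A *move* at $x$ gives new values to some variables, and its *size* is their number. It is *valid* if the result is a solution. A nonempty valid move is *minimal* if no nonempty proper part of it is valid. The learner performs short random walks from $\sigma$, using constants $K$ and $M$ fixed in Lemma 5.

**Algorithm 1: WalkAcq**

```
 1  P ← {σ}
 2  loop
 3     x ← σ
 4     for t = 1, …, ⌈ln n⌉ do
 5        ask all assignments within Hamming distance K of x,
             and list the minimal moves of size at most K
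 6        select each listed move independently with probability 1/(4t²)
 7        for each selected move, in a fixed order, do
 8           ask x overwritten by the move; if positive, make it the new x
 9     add x to P
10     if at most n ln n patterns are unseen, and each has a witness
          within Hamming distance M of a member of P, then
11        ask one witness for each unseen pattern
12        if all are negative, return the constraints satisfied by all of P
```

One iteration takes $O(n^K\log n)$ queries, and time polynomial in $n$ and $|P|$. By Lemma 2, any returned network is correct. It remains to bound the number of iterations.

### 4.2 Schedules

**Definition 4 (Schedule).** A *schedule* is a sequence of solutions $\sigma=x^0,\dots,x^T$ together with a set $N$ of variables. At stage $t$, the solution $x^t$ is obtained by applying disjoint moves of size at most $K$, each valid at $x^{t-1}$, with no constraint meeting two of them. The set $N$ contains all moved variables and their neighbours. The *cost* is $|N|$ plus $1+\ln t$ for each move made at stage $t$.

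**Lemma 3.** *Given a schedule of cost $\Lambda$ with $KT\le\ln n$, one walk ends in a solution that agrees with $x^T$ on $N$ with probability at least $e^{-O(\Lambda)}$.*

*Proof.* A valid move splits into at most $K$ successive minimal moves: apply a minimal valid part, and repeat with the rest. Replacing each stage by $K$ stages, we may assume that all scheduled moves are minimal. The cost grows by at most a constant factor.

At any solution, a variable belongs to $O(1)$ minimal moves of size at most $K$. Indeed, such a move can be rebuilt from the new value of that variable. As long as only a proper part has been applied, some constraint is violated, and the move must change another variable of the first such constraint. This leaves at most $r$ choices at each of fewer than $K$ steps.

Suppose that the walk agrees with $x^{t-1}$ on $N$ before stage $t$. At a solution, the validity and minimality of a scheduled move depend only on the values on $N$. So the $j_t$ moves scheduled at stage $t$ are listed. Put $q_t=1/(4t^2)$. With probability at least $q_t^{j_t}(1-q_t)^{O(|N|)}$, these moves are selected and no other move meeting $N$ is selected. They are then accepted, and the walk agrees with $x^t$ on $N$.

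The same bound applies with $j_t=0$ after the schedule ends. Since $\sum_t q_t<\infty$, the product over all stages is $e^{-O(\Lambda)}$. □

We therefore need schedules of cost $O(\log n)$ for all patterns, and of cost $o(\log n)$ if $k\ge3$.

### 4.3 Plans on Trees

Around a variable, the network resembles the following random tree. A variable of $\sigma$-value $a$ has child constraints of each type $(R,i,g)$, where $R\in\Gamma$, $g\in R$ and $g_i=a$. Their numbers are independent Poisson variables with mean $\alpha d^{1-k}$. The other positions of a child constraint are filled by new child variables, with $\sigma$-values given by $g$. Let $\Delta$ bound the expected number of child constraints of a variable.

A constraint is *below* a slot if it is a child of the slot's variable and blocks the slot. The $r$ slots of its child variables are *below* the constraint. Distinct slots have independent Poisson$(\lambda)$ numbers of constraints below them.

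Let $c$ be below a slot. If $k=2$, we call one slot below $c$ *tied*: the one that $c$ blocks if there is one, and the first otherwise. The other $d-2$ slots are *spare*. If $k\ge3$, all slots below $c$ are spare. By (F1) and (F2), $c$ blocks no spare slot.

**Definition 5 (Plan).** Fix a constant $K_0$. A *plan* for a slot $s$ is a finite object consisting of:

- a *block* of at most $K_0$ slots, grown from $s$ by repeatedly adding the tied slot of a constraint below a member;
- for every other constraint below a member of the block, one of its spare slots and a plan for that slot.

The *height* of the plan, and of this block, is one plus the largest height of these subplans, or one if there are none. The *weight* is the sum of three terms: the number of slots in all blocks, the number of child constraints of their variables, and the sum of the logarithms of the heights of all blocks.

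To *execute* a plan, apply each block as one move, at the stage equal to its height. Each such move is valid. A constraint below a member of the block has exactly one changed child variable, so it is satisfied by (F1). The other child constraints do not block the new values, and their child variables are unchanged. The constraint above the top slot of a subplan does not block that slot, and its other variables are still unchanged. Finally, no constraint meets two blocks of equal height.

For $k\ge3$, all blocks are single slots.

**Lemma 4.** *There are $K_0$ and functions $\ell=o(\log n)$ and $\Lambda=O(\log n)$ such that, with probability $1-O(n^{-2})$, every slot of the root has a plan of height at most $\ell$ and weight at most $\Lambda$. If $k\ge3$, we can take $\Lambda=o(\log n)$.*

*Proof.* Call no slot $0$-free. Call a slot $(t+1)$-free if every constraint below it has a $t$-free slot below it. The probability $z_t$ of not being $t$-free satisfies $z_0=1$ and $z_{t+1}=\varphi(z_t)$. Hence $z_t\to0$. A $t$-free slot has a plan of height at most $t$, if we allow finite blocks of any size.

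**Case $k\ge3$.** The least weight $Y$ of a plan for a given slot is finite almost surely. For each child constraint $c$ of its variable, fix one slot in each of two different child variables. Their least weights $Y_c,Y'_c$ are independent. The height of a plan is at most its weight, and $\ln(1+u)\le1+u/4$. Therefore

$$Y\le2+\sum_c\Big(1+\tfrac54\min(Y_c,Y'_c)\Big).$$

This remains true when $Y$ and all $Y_c,Y'_c$ are truncated at $z$. Let $G_z(\theta)$ be the maximum of $\mathbb E\,e^{\theta\min(Y,z)}$ over the $\sigma$-value of the root and the choice of its slot. Bounding the minimum of $Y_c,Y_c'$ by their average after truncation gives

$$G_z(\theta)\le\exp\!\Big(2\theta+\Delta\big(e^\theta G_z(5\theta/8)^2-1\big)\Big).\tag{1}$$

Let $p$ be the largest value of $\Pr[Y>z_0]$. By Hölder's inequality,

$$G_z(5\theta/8)\le e^{\theta z_0}+G_z(\theta)^{5/8}p^{3/8}.$$

Choose $z_0$ large and then $\theta_0>0$ small. For all $z$ and all $\theta\le\theta_0$, the two inequalities show that $G_z(\theta)\le2$ implies $G_z(\theta)\le3/2$. Since $G_z$ is continuous and $G_z(0)=1$, we get $G_z(\theta_0)\le2$ for all $z$.

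Let $z\to\infty$. By (1), a finite exponential moment at $\theta$ gives one at $8\theta/5$. So all exponential moments of $Y$ are finite. For every $\varepsilon>0$, Markov's inequality then gives $\Pr[Y>\varepsilon\ln n]\le n^{-2}$ for large $n$. This provides $\ell=\Lambda=o(\log n)$.

**Case $k=2$.** Let the *level* of a slot be the least height of a plan for it, and let $y_t=\Pr[\text{level}>t]$. A constraint is *$t$-stuck* if all its spare slots have level greater than $t$. The *forced block* of $s$ at time $t$ is grown from $s$ by adding the tied slots of $t$-stuck constraints. The level of $s$ is at most $t+1$ exactly when this block has at most $K_0$ slots.

Take $K_0\ge2$. If the level of $s$ exceeds $t+1$, there are two $t$-stuck constraints. Either both are below $s$, or one is below $s$ and the other is below the tied slot of the first. Hence $y_{t+1}\le2\lambda^2y_t^2$.

Since $z_t\to0$, we can choose $t_0$ and then $K_0$ so that $y_{t_0}\le1/(4\lambda^2)$. Then $y_t$ decreases doubly exponentially, and we can take $\ell=O(\log\log n)$.

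For a slot of level $t+1$, define its *canonical plan* recursively. It uses the forced block at time $t$, and the first spare slot of level at most $t$ for each remaining constraint. Let $Y$ be the sum of the heights of its blocks. Put $W_t=e^{\theta Y}$ if the level is at most $t$, and $W_t=1$ otherwise. Define

$$w_t=\mathbb E\,W_t,\qquad u_t=\mathbb E\big[W_t\,\mathbf 1\{\text{level}\ge t\}\big].$$

Then $w_{t+1}\le w_t+u_{t+1}$.

Follow tied slots from $s$ for $K_0$ generations, and let $S$ be the set of spare slots of the constraints met. Given these constraints, the structures below the members of $S$ are independent copies of the structure below $s$. We have

$$W_{t+1}(s)\le e^{\theta(t+1)}\prod_{s'\in S}W_t(s').$$

If $s$ has level at least $t+1$, then two $(t-1)$-stuck constraints give two members of $S$ of level at least $t$. Thus, as long as $w_t\le2$,

$$u_{t+1}\le A\,e^{\theta(t+1)}u_t^2,\qquad A=\mathbb E\big[|S|^22^{|S|}\big].$$

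Here $A$ is finite, because the size of a Poisson tree of bounded depth has all exponential moments.

Let $\eta=\min\{1/2,\,1/(2eA)\}$, and choose $T$ with $y_{T-1}<\eta$. By dominated convergence, some positive $\theta\le\min\{\ln2,\,1/(T+1)\}$ gives $u_T\le\eta$ and $w_T\le3/2$. For $t\ge T$ we have $e^{\theta(t+1)}\le e\,2^{t-T}$. Induction now gives $u_t\le\eta\,2^{T-t}$ and $w_t\le2$.

Hence $\mathbb E\,e^{\theta Y}\le2$, and $Y=O(\log n)$ with probability $1-O(n^{-2})$. This bounds the height terms of the weight. It also bounds the number of slots, which is at most $K_0Y$.

It remains to count child constraints. The variables of the plan form a rooted subtree, and such a subtree is specified by choosing a subset of the children of each of its variables. Sum $e^{\text{number of child constraints}}$ over the rooted subtrees with $j$ variables. The expectation is at most $\big(\mathbb E(2e)^{\mathrm{Poisson}(\Delta)}\big)^j$. By Markov's inequality, with probability $1-O(n^{-2})$, all rooted subtrees with $O(\log n)$ variables have $O(\log n)$ child constraints. □

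We may assume that $\ell\to\infty$ and $\Lambda\ge\ell$.

### 4.4 From Trees to the Target

**Lemma 5.** *There are constants $K$ and $M$, with $K=1$ if $k\ge3$, such that the following holds w.h.p. For every pattern $\tau$ on a set $e$, there are a schedule with $o(\log n)$ stages and cost $O(\Lambda)$, and a move $m$ of size at most $M$, such that:*

- *$N$ contains $e$, the variables of $m$, and their neighbours;*
- *applying $m$ to $x^T$ gives an assignment that contains $\tau$ and satisfies every constraint not on $e$;*
- *$m$ is empty if $\tau$ is allowed.*

*Proof.* Let $L=K_0\ell$. The event in Lemma 4 depends only on the ball of radius $L$.

**Plans exist in all tree-like balls.** Explore a ball of the Poisson network. While it has at most $n^{0.1}$ nodes, the Poisson means for child constraints on new variables are within a factor $1+O(n^{-1/3})$ of those in the random tree. Any tree with at most $n^{0.1}$ nodes is therefore at most $1+o(1)$ times as likely as in Section 4.3. So the probability that the ball around $v$ is such a tree and violates the conclusion of Lemma 4 is $O(n^{-2})$.

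Now count the ways to choose $j$ constraints containing $v$ whose deletion produces this event. By Mecke's formula for Poisson processes, the expected count is at most $(\mathbb E\deg v)^j\cdot O(n^{-2})$. Sum over $v$ and $j\le2k+2$, and use Lemma 1(1). We obtain that, w.h.p.:

> (∗) Whenever deleting at most $2k+2$ constraints at $v$ leaves a tree as the ball of radius $L$ around $v$, every slot of $v$ has a plan in this tree of height at most $\ell$ and weight at most $\Lambda$.

The rest of the proof is deterministic.

**The skeleton.** Let $G$ be the union of the balls of radius $2L$ around the variables of $e$. A component of $G$ with two cycles would contain a connected subgraph with two cycles and $O(L)$ variables. By Lemma 1(1), each component thus has at most one cycle.

Repeatedly delete from $G$ the nodes of degree at most one that are not in $e$. Call the result the *skeleton*. If the skeleton constraints are removed from $G$, their variables and those of $e$ lie in distinct tree components. We call these the *hanging trees*.

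The skeleton has no more edges than nodes, and only nodes of $e$ can have degree less than two. So its degrees are at most $2k+2$, and at most $2k$ of its nodes have degree greater than two.

Divide the skeleton into layers by graph distance from $e$. Variables occupy the even layers and constraints the odd ones. Counting edges shows that at most $k$ nodes have more than one neighbour in the previous layer. Hence all but $3k$ of the nodes outside $e$ are *plain*, meaning that they have exactly one neighbour in the previous layer and one in the next. Choose $j\ge1$, bounded in terms of $k$, such that layers $2j+1$, $2j+2$ and $2j+3$ contain only plain nodes. These layers may be empty.

Let $I$ be the set of constraints in layers below $2j$. Let $U$ consist of $e$ and all variables in their scopes. Call the constraints of layer $2j+1$ *exits*. The size of $U$ and the number of exits are bounded in terms of $k$.

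An exit has one variable in $U$, one variable in layer $2j+2$, and $k-2$ *private* variables that belong to no other skeleton constraint. Property (∗) applies to the hanging trees of all variables of $U$ and of the exits.

**Extending the pattern.** We claim that $\tau$ extends to an assignment $y$ of $U$ satisfying all constraints of $I$ not on $e$. Otherwise, take a minimal set $J$ of these constraints that admits no extension. By (F1), every variable of $J$ outside $e$ occurs in at least $d$ constraints of $J$, since otherwise it could be assigned last. In particular $|J|\ge2$.

If $k=2$, then $J$ is a simple graph with no more edges than vertices. All its vertices outside $e$ have degree at least three, and there is at least one of them. Counting degrees gives at most four vertices, hence exactly four. Two of them have degree three, which requires five edges. This is a contradiction.

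If $k\ge3$, counting incidences shows that $J$ has at least $(k-2)|J|+2a$ variables of degree one, where $a$ is its number of acyclic components. All of them lie in $e$. By linearity, a cycle needs three constraints. The only possibility is therefore that $k=3$ and $J$ is a cycle of three constraints, whose variables of degree one form $e$. The other three variables have degree two, so $d=2$. By (F2), each constraint excludes at most two of their eight assignments. An extension exists, which is again a contradiction.

**The schedule for $k=2$.** For each $v\in U$ with $y_v\ne\sigma_v$, take a plan for $(v,y_v)$ in its hanging tree. For each exit that blocks one of these slots, let $u$ be its other variable. Since $d\ge3$, some slot of $u$ is not blocked by the other skeleton constraint of $u$. Take a plan for that slot too.

Execute all these plans in parallel, except for their top blocks, and let $m$ be the union of the top blocks. Its size is bounded by a constant, which we take as both $K$ and $M$.

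After $m$, the variables of $U$ have the values $y$, and the hanging trees are satisfied. The exits are satisfied by (F1). The constraints of layer $2j+3$ are plain, so each has at most one changed variable, whose new value it does not block. If $\tau$ is allowed, $m$ is valid. In that case we append it to the schedule and replace it by the empty move.

**The schedule for $k\ge3$.** For every slot of every variable of $U$, execute a plan in the hanging tree, except for its last move. Plans for different slots use different child constraints. For each exit that blocks a slot of $U$, fully execute a plan for a slot of one of its private variables. This is valid by (F2).

By (F1) and (F2), all constraints outside $I$ are now satisfied whatever values $U$ takes. Let $m$ change $U$ to $y$.

If $\tau$ is allowed, we replace $m$ by at most $d^{|U|}$ single-variable moves. For this it suffices to show that the solutions of $I$ on $U$ are connected by single-variable changes. We use induction on $|I|$. By the incidence count above, some $c\in I$ has a variable $u$ that is in no other constraint of $I$. Follow a path for $I\setminus\{c\}$, ignoring its changes to $u$. Whenever the next step would violate $c$, first change $u$. By (F2) and (F1), both steps then satisfy $c$. At the end, give $u$ its required value.

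In both cases we have used $O(1)$ plans and $O(1)$ further moves. The schedule has $\ell+O(1)$ stages and cost $O(\Lambda)$. □

### 4.5 Proof of Theorem 1

Assume the conclusion of Lemma 5, and that $C$ has $\Theta(n)$ constraints. Both hold w.h.p.

There are $O(n^k)$ patterns. By Lemma 3, after $e^{O(\Lambda)}\log n$ iterations, w.h.p. $P$ contains, for every pattern, a solution that agrees on $N$ with the end of its schedule. All allowed patterns are then seen. The unseen patterns are exactly the $O(n)$ forbidden ones.

For each of these, applying $m$ to the corresponding member of $P$ gives a witness. So the test in Line 10 succeeds. Every witness contains a forbidden pattern and is negative, so the algorithm stops. The number of iterations is polynomial. If $k\ge3$ it is $n^{o(1)}$, and each iteration asks $O(n\log n)$ queries.

For the lower bound, Lemma 5 shows that w.h.p. $sol(C)$ determines the variable sets of the constraints of $C$. They are the $k$-sets carrying a pattern that occurs in no solution. Any fixed family of $\Omega(n)$ such sets has probability $n^{-\Omega(n)}$. Once its random choices are fixed, a learner with $q$ queries has at most $2^q$ possible outputs. Its success probability is thus at most $2^qn^{-\Omega(n)}+o(1)$. □

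## 5 Acquisition Above the Threshold

In this section $\lambda>\lambda^*$, and we work with the Poisson network. We first find a large set of variables on which no solution differs only slightly from $\sigma$. We then show that constraints inside this set remain hidden from the learner.

### 5.1 Anchored Sets

**Definition 6 (Anchored Set).** The *slot graph* of $Q\subseteq X$ has the slots of $Q$ as vertices. Each constraint with scope inside $Q$ gives an edge if it blocks two slots, and a loop if it blocks one. The set $Q$ is *anchored* if every component of its slot graph contains a cycle. Loops and parallel edges count as cycles.

A union of anchored sets is anchored. Let $Q(Z)$ be the largest anchored set disjoint from $Z$. In an anchored set, the slots can be assigned pairwise distinct constraints that block them: orient a spanning subgraph with exactly one cycle in each component.

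**Lemma 6.** *For $0<\rho'<\rho$ there is $\gamma>0$ such that w.h.p., for every $Z$ with $|Z|\le3\gamma n$, the set $Q(Z)$ contains at least $\rho'n/d$ variables of each $\sigma$-value.*

*Proof.* Choose $\beta$ with $\varphi(\beta)>\beta$ and $\beta^{d-1}>\rho'$, and put $h=\ln(1/\beta)$. Let $\varepsilon>0$ be small. The constants in $O(\varepsilon)$ depend only on $\Gamma$, $\lambda$ and $\beta$.

We show that for a fixed $Z$ with $|Z|\le\varepsilon n/(2d)$, the conclusion fails with probability $e^{-\Omega(n)}$, uniformly in $Z$. A union bound then proves the lemma for small $\gamma$.

**Sockets.** Give each variable $v$ the $d$ *sockets* $(v,b)$, of type $(\sigma_v,b)$. They are its slots and one *passive* socket $(v,\sigma_v)$. Attach each position of a constraint to the slot that it blocks, or to the passive socket if it blocks none.

The law of the attached constraints is invariant under independent permutations of the sockets of each type. We may therefore generate the constraints on sockets first, and afterwards group the sockets into variables by uniformly random bijections. We name each variable by its passive socket.

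**Peeling.** We reveal the grouping gradually. At each step we *pick* a remaining socket, reveal the other sockets of its variable, and remove them all with their constraints. We first pick the passive sockets of $Z$. After that, we pick slots in acyclic components of the current slot graph, by any fixed rule. If there are none, the remaining variables form an anchored set disjoint from $Z$.

To reveal the grouping, give all sockets independent exponential lifetimes of mean one. Give each type $(a,b)$ a clock $T_{ab}$, starting at zero. When a socket of type $(a,b)$ is picked, advance each clock $T_{ab'}$ with $b'\ne b$ until a remaining socket of that type expires. Group the expired sockets with the picked one.

These partners are uniformly distributed. Given the history, the residual lifetimes of the remaining sockets are independent exponentials of mean one.

Let $n_a$ be the current number of remaining variables of $\sigma$-value $a$. Let $h_{ab}$ be the sum of $1/n_a$ over the steps that picked a socket of type $(a,b)$. The bound on $|Z|$ gives $h_{aa}\le\varepsilon$. *Abort* the process as soon as some $h_{ab}$ with $b\ne a$ reaches $h$. Up to that time,

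$$n_a=(1+o(1))\frac nd\exp\Big(-\sum_bh_{ab}\Big)\ge\frac{\rho'n}d.\tag{2}$$

It thus suffices to show that aborting has probability $e^{-\Omega(n)}$.

The difference $T_{ab}-\sum_{b'\ne b}h_{ab'}$ is a martingale. It has at most $n$ nonzero increments, each a centred exponential variable divided by $n_a=\Omega(n)$. With probability $1-e^{-\Omega(n)}$, therefore, throughout the process,

$$\Big|T_{ab}-\sum_{b'\ne b}h_{ab'}\Big|\le\varepsilon\qquad\text{for all }a,b.\tag{3}$$

In that case the slot clocks stay below $T_1=(d-2)h+3\varepsilon$, and the passive clocks stay below $T_0=(d-1)h+3\varepsilon$.

**Slots that cannot be removed.** Call a slot *durable* if its lifetime exceeds $T_1$. Call a passive socket *durable* if its lifetime exceeds $T_0$ and it is not in $Z$. Let $G$ be the slot graph formed by the durable slots and the constraints all of whose sockets are durable.

Under (3), no durable socket expires. Moreover, no slot in a component of $G$ containing a cycle is ever picked. Indeed, just before the first such pick, that whole component and its cycle would still be present.

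*Claim.* With probability $1-e^{-\Omega(n)}$, at least $(\varphi(\beta)-O(\varepsilon))\,\beta^{d-2}n/d$ slots of each type lie in components of $G$ containing a cycle.

Assume the claim, and suppose that type $(a,b)$ causes the abort while (3) holds. Given the history, the number of remaining durable slots of this type is binomial with parameters $n_a$ and $e^{T_{ab}-T_1}$. By (2) and (3), its mean is at most

$$(1+o(1))\,\frac nd\,e^{-h_{ab}+\varepsilon-T_1}\le\beta\cdot\beta^{d-2}\,\frac nd .$$

By the claim, this number is at least $(\varphi(\beta)-O(\varepsilon))\beta^{d-2}n/d$. Since $\varphi(\beta)>\beta$, Chernoff's bound gives this event probability $e^{-\Omega(n)}$ when $\varepsilon$ is small.

**Proof of the claim.** Lifetimes are independent of the constraints on sockets. With probability $1-e^{-\Omega(n)}$, the durable fraction is $\beta^{d-2}+O(\varepsilon)$ in each slot type and $\beta^{d-1}+O(\varepsilon)$ in each passive type. Condition on such durable sets. Reserve each edge of $G$ other than a loop independently with probability $\varepsilon$, and let $G'$ be the unreserved part.

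In $G'$, a slot has on average $\lambda_1\beta^r+O(\varepsilon)$ loops and $\lambda_2\beta^{r-1}+O(\varepsilon)$ other edges. Here $\lambda_1+\lambda_2=\lambda$, the split may depend on the type, and $\lambda_2=0$ if $k\ge3$.

In the branching process approximating $G'$, let $p_t$ be the least probability, over types, of meeting a loop or reaching depth $t$. Then $p_0=1$, and $p_t\ge\beta$ implies $p_{t+1}\ge\varphi(\beta)-O(\varepsilon)\ge\beta$.

For a constant $J$, call a slot *good* if its component in $G'$ has a loop or more than $J$ slots. In each type, the expected fraction of durable slots that are good is at least $\varphi(\beta)-O(\varepsilon)$. Adding one edge changes the number of good slots by at most $2J$. Condition on the number of edges and apply the bounded differences inequality. The same lower bound on the fraction then holds with probability $1-e^{-\Omega(n)}$.

It remains to discard the set $V$ of good slots lying in acyclic components of $G$. This set is empty unless $k=2$. It is a union of components of $G'$ with more than $J$ slots, of which there are at most $dn/J$. Since $G$ is acyclic on $V$, at most $dn/J$ reserved edges lie inside $V$.

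Consider any union $V'$ of such large components with $|V'|\ge\varepsilon n$. It spans at least $\varepsilon n/2$ edges of $G'$. At least $\varepsilon n/(2d^4)$ of them join the same pair of types. By a union bound, there is $\eta=\eta(\varepsilon)>0$ such that, with probability $1-e^{-\Omega(n)}$, no set of $\eta n$ slots meets that many edges. So $V'$ has at least $\eta n$ slots of each of these two types.

Given $G'$, the number of reserved edges inside $V'$ is then Poisson with mean at least $\eta'n$, where $\eta'>0$ does not depend on $J$. There are at most $2^{dn/J}$ choices of $V'$. For large $J$, with probability $1-e^{-\Omega(n)}$, each of them contains more than $dn/J$ reserved edges. Thus $|V|<\varepsilon n$, which proves the claim. □

### 5.2 A Gap Around the Given Solution

**Lemma 7.** *For $0<\rho'<\rho$ there is $\delta>0$ such that w.h.p. some set $Q$ has the following properties. It contains at least $\rho'n/d$ variables of each $\sigma$-value. Every solution either agrees with $\sigma$ on $Q$, or differs from it on more than $\delta n$ variables of $Q$.*

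*Proof.* Take $\gamma$ from Lemma 6, and $\delta$ and $Z_0$ from Lemma 1(2). Start with $Z=Z_0$.

Suppose that a solution $x$ differs from $\sigma$, within $Q(Z)$, on a nonempty set $W$ of at most $\delta n$ variables. Choose $Z'\subseteq W$, with $|Z'|\le2\gamma|W|$, meeting all cycles of the factor graph whose variables lie in $W$. We claim that $W'=W\cap Q(Z\cup Z')$ is empty.

The slots $(v,x_v)$ with $v\in W'$ are blocked by pairwise distinct constraints inside $Q(Z\cup Z')$. Since $x$ satisfies these constraints, each contains a second variable of $W'$. If $W'$ were nonempty, we would have $|W'|$ constraints with at least two variables each in $W'$. They would form a cycle avoiding $Z'$, which is impossible.

Replace $Z$ by $Z\cup Z'$, and repeat while such a solution exists. The successive sets $W$ are disjoint. The process therefore ends, with $|Z|\le o(n)+2\gamma n$. By Lemma 6, $Q=Q(Z)$ has the required size. □

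### 5.3 Proof of Theorem 2

Choose $0<\rho'<\rho$. For part (2), also require $\lambda<k\rho'\ln d$.

Write the Poisson network $C$ as the union of independent Poisson networks $C_1$ and $C_2$, where $C_2$ has small positive density. The condition $\varphi(\beta)>\beta$ survives a small decrease of $\lambda$. So Lemma 7 applies to $C_1$ with this $\rho'$, and gives $Q$ and $\delta$.

Let $C_h$ consist of the constraints of $C_2$ inside $Q$, and let $C_0$ be the rest of $C$. Condition on $C_1$ and $C_0$. The hidden part $C_h$ is still a Poisson network on $Q$.

Call an assignment *aligned* if it agrees on $Q$ with $\pi\circ\sigma$ for some automorphism $\pi$. Aligned assignments satisfy every constraint inside $Q$ that $\sigma$ satisfies. Hence the set $O$ of aligned solutions of $C_0$ is also the set of aligned solutions of $C$.

**Assignments that are not aligned.** Let $x$ be such an assignment, and put

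$$V_{ab}=\{v\in Q:\ \sigma_v=a,\ x_v=b\}.$$

Call this class *large* if it has at least $\min(\delta,\rho')\,n/d^2$ members. For every $a$, some $V_{ab}$ is large. There are two cases.

*Case (i).* There are $R\in\Gamma$, $g\in R$ and $f\notin R$ such that all the classes $V_{g_if_i}$ are large. Any scope chosen from these classes gives a constraint satisfied by $\sigma$ and violated by $x$. There are $\Omega(n^k)$ such scopes, so $x$ satisfies $C_h$ with probability $e^{-\Omega(n)}$.

*Case (ii).* Otherwise, every map $\pi$ for which all the classes $V_{a\pi(a)}$ are large preserves $\Gamma$. By (A3), it is a bijection. Two bijections cannot differ at exactly one point, so each $a$ has only one large class. Thus $\pi^{-1}\circ x$ differs from $\sigma$ on at least one and at most $\delta n$ variables of $Q$. By Lemma 7 it violates $C_1$, and therefore so does $x$.

Hence there is a constant $c>0$ such that

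$$\Pr[x\in sol(C)\mid C_1,C_0]\le e^{-cn}\qquad\text{for every $x$ that is not aligned.}\tag{4}$$

**The answers are those of $O$.** Fix the random choices of the learner, and answer its queries by membership in $O$. The queries and the output of this run do not depend on $C_h$. Take $\kappa\le c/3$. By (4), w.h.p. none of its non-aligned queries is a solution of $C$. The real run then coincides with this one.

**Proof of (1).** We construct two inequivalent networks that agree with $O$ on $\sigma$ and on all the queries.

Choose $k$ *representatives* in $Q$ for each $\sigma$-value. In every constraint of $C_0$, replace the variables of $Q$ by distinct representatives with the same $\sigma$-values. Call the resulting network $C'$. It agrees with $C_0$ on aligned assignments, and it lies in $\mathbf B$ when $C$ is linear.

Let $y$ agree with $\sigma$ outside $Q$ and on the representatives. Let $C_y$ be $C'$ together with all constraints of $\mathbf B$ inside $Q$ that are satisfied by both $\sigma$ and $y$. Then $y\in sol(C_y)$, and the aligned solutions of $C_y$ are exactly the members of $O$.

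Let $x$ be non-aligned. In Case (i), we found a family of constraints satisfied by $\sigma$ and violated by $x$, in which each position ranges over a large class.

In Case (ii), there is a similar family with one position fixed. Take $v\in Q$ with $b=\pi^{-1}(x_v)\ne\sigma_v$. By (A2), some relation has a forbidden tuple $f$ with $f_i=b$ for some $i$. Put $v$ at position $i$, and a member of $V_{f_j\pi(f_j)}$ at each other position $j$. Then $\sigma$ satisfies the constraint by (F1), while $x$ gives the forbidden tuple $\pi(f)$.

It follows that $sol(C_\sigma)=O$.

Now choose the unspecified values of $y$ uniformly at random. For a fixed non-aligned $x$, with probability $1-e^{-\Omega(n)}$, the assignment $y$ takes every value at least $k$ times on every large class. By (F1), any value at one position extends to an allowed tuple. So $y$ satisfies some constraint of the family, and $C_y$ rejects $x$.

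For small $\kappa$, a union bound gives a non-aligned $y$ such that $C_y$ rejects all non-aligned queries. Both $sol(C_\sigma)$ and $sol(C_y)$ lie in the version space, and only the second contains $y$.

**Proof of (2).** Let $S$ count the solutions that use each value as often as $\sigma$ does. Let $\mathbb E_0$ denote expectation in the unplanted Poisson network, where constraints violated by $\sigma$ are drawn too. There, each assignment with these value counts is a solution with the same probability, namely

$$\exp(-\alpha Fn/d^k+o(n))=\exp(-\lambda n/k+o(n)).$$

So $\mathbb E_0S=d^ne^{-\lambda n/k+o(n)}$.

Our Poisson network is the unplanted one conditioned on $\sigma$ being a solution. By symmetry among the assignments counted by $S$,

$$\Pr[S\le z]=\frac{\mathbb E_0[S\,\mathbf 1\{S\le z\}]}{\mathbb E_0S}\le\frac z{\mathbb E_0S}.$$

Thus $|sol(C)|\ge d^ne^{-\lambda n/k-o(n)}$ w.h.p. On the other hand, $|O|\le d!\,d^{(1-\rho')n}$. Since $\lambda<k\rho'\ln d$, we get $|O|\le e^{-\Omega(n)}|sol(C)|$.

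Let $H$ be the output of the run answered by $O$. By (4) and Markov's inequality, w.h.p. at most $e^{-cn/2}|H|$ of its non-aligned members are solutions. Therefore

$$|H\cap sol(C)|\le|O|+e^{-cn/2}|H|\le e^{-\kappa n}\,|H\cup sol(C)|$$

for small $\kappa$. By Section 2.3, both conclusions pass to the linear target. □

## 6 Related Work

Learning with membership queries goes back to Angluin [3]. The acquisition framework, the notion of convergence and the worst-case lower bound that motivate this paper are from [6]. The network returned by WalkAcq is the most specific network of [6], computed by Valiant's elimination rule [14]. Our witnesses are a form of the near misses used by Conacq.

QuAcq [5] finds each constraint with logarithmically many queries, and [4] studies query bounds for fixed languages. Both require the user to classify partial assignments. Theorem 1 shows that for our random targets, with $k\ge3$ and below the threshold, complete assignments suffice at a cost of $n^{o(1)}$ queries per constraint.

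The value of the freezing threshold is not new. It was derived by statistical physics methods in [13, 15], and plans are a variant of Semerjian's rearrangements on trees [13]. Frozen variables were established rigorously in [1, 2]. Molloy [11] located the threshold for graph colouring, and showed that below it vertices can be changed by steps altering $O(\log n)$ vertices at a time. Molloy and Restrepo [12] located it for a family of Boolean languages.

Anchored sets adapt the Kempe core of [11] and the $*$-core of [2, 12]. Lemma 7 is a version of their freezing results, proved here in the form and generality that we need. Exponential lifetimes in a peeling process come from Janson and Luczak [10], and the comparison of planted and unplanted solution counts follows [1]. Molloy and Restrepo ask whether freezing is a barrier to *finding* solutions. We do not address that question. To our knowledge, freezing had not been shown to be the exact boundary for *learning* a network with queries.

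Other work learns constraints from independent uniform solutions. Blanca et al. [7] treat $H$-colourings. Feng et al. [9] learn random $k$-CNF formulas, for $k\ge10^5$ and up to $2^{k-\tilde O(k^{4/5})}$ clauses per variable, from $\tilde O(n^{\exp(-\sqrt k)})$ such solutions. These learners are supplied with many solutions, whereas ours must find all but the first. Bresler et al. [8] learn graphical models with soft interactions by observing local dynamics. Feng et al. ask about learning CNF formulas from such dynamics, noting that the solution space may be disconnected.

## 7 Conclusion

For linear planted networks over an admissible language, we have located the density at which one solution and membership queries stop being sufficient for efficient convergence. Below the freezing threshold, short random walks recover the network and certify the result in polynomial time, with almost linearly many queries when the arity is at least three. Above it, every learner needs exponentially many queries to converge.

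The results are asymptotic and do not cover $\lambda=\lambda^*$. For binary languages, we have not determined the optimal degree of the polynomial. Languages outside Definition 1, such as those containing order relations or parity constraints of arity at least three, also remain to be classified.
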